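# Critical scaling and the cost of summing a kernel matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of the entries of an $n\times n$ Gaussian kernel matrix can be approximated from about $\sqrt n$ of the underlying points, and no fewer. In high dimension, the best running time we know of is about $n^{0.586}$, which leaves open whether the time can match the sample size.

We show that it can. For every bandwidth and dimension $d$, the sum can be estimated to any fixed relative error in time $d\,n^{1/2+o(1)}$. The same holds for the Laplacian kernel and for mixtures of Gaussian kernels. An extremal case is the regular simplex at the critical scaling $\beta\asymp\log n$ of softmax attention. There a collision estimator has polynomially large variance, but its moments of order slightly above one are small. Our main inequality shows that no configuration behaves worse than the simplex.

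## 1. Introduction

The Gaussian kernel matrix of points $x_1,\dots,x_n\in\mathbb R^d$ has entries $K_{ij}=e^{-\|x_i-x_j\|^2}$, where the bandwidth is absorbed into the points. Its *kernel sum* is

$$S=\sum_{i,j=1}^n K_{ij}.$$

Kernel alignment and the maximum mean discrepancy are built from such sums. They also appear in transformers. If $x_i=\sqrt{\beta/2}\,y_i$ for unit vectors $y_i$, then $S=e^{-\beta}\sum_iZ_i$, where $Z_i=\sum_je^{\beta\langle y_i,y_j\rangle}$ normalizes the $i$-th row of self-attention. Up to normalization, this is the interaction energy of [GLPR25].

Backurs, Indyk, Musco and Wagner [BIMW21] showed that $\Theta(\sqrt n)$ points are necessary and sufficient to approximate $S$ to a fixed relative error. Examining all pairs of such a sample takes linear time. They reduced this cost using kernel density estimation, and Shah, Silwal and Xu [SSX25] reduced it further; see Table 1. These results leave the following question open.

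> *Can the kernel sum be approximated in essentially the time it takes to read $\sqrt n$ points?*

| Result | Exponent of $n$ |
|---|---|
| Algorithm of [BIMW21] | $\approx 0.659$ |
| Algorithm of [SSX25] | $\approx 0.586$ |
| Theorem 2.3 | $1/2$ |
| Lower bound of [BIMW21] | $1/2$ |

*Table 1. Cost of approximating the Gaussian kernel sum to a fixed relative error, omitting factors $d\,n^{o(1)}$.*

We answer the question affirmatively. Our extremal example also appears in the analysis of attention by Chen, Lin, Polyanskiy and Rigollet [CLPR25]. They take $\beta=\gamma\log n$, compare the diagonal term of $Z_i$ with the other terms on a regular simplex, and use this solvable case as a guide to other configurations. When $\langle y_i,y_j\rangle=\rho$ for all $i\ne j$, their comparison reads

$$\frac S{n^2}=\frac1n+\Big(1-\frac1n\Big)n^{-\gamma(1-\rho)}. \tag{1.1}$$

The two terms balance at $\gamma=\frac1{1-\rho}$. This is also where summation is hardest. When $S\asymp n$, the off-diagonal entries of a sample of size $\sqrt n$ have expected total $O(1)$. This total may be spread over all pairs or carried by a single one.

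A natural approach is to hash the sample so that two points collide with probability about $K_{ij}$, and to count collisions. On the critical simplex, the randomness of the hash gives relative variance $n^{1/2+o(1)}$. Chebyshev's inequality then calls for $\sqrt n$ repetitions, which brings us back to linear time. However, the same computation suggests that the $L^{1+\delta}$ norm of the count exceeds its mean by a factor of only $n^{O(\delta^2)}$. Averaging $T$ copies gains a factor of about $T^{-\delta}$ in this norm, so $T=n^{O(\delta)}$ copies should suffice. We prove this for every configuration by showing that the simplex is extremal.

The algorithms of [BIMW21, SSX25] use density estimation as a black box. If a query at density $\tau$ costs $\tau^{-c}$, the exponent in [SSX25] is $(1+c)/2$, and the data structure of [CKNS20] gives $c\approx0.173$. That bound reaches $1/2$ only if $c=0$. Our algorithm never estimates an individual row sum.

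Several of our ingredients are standard. Reweighting hash collisions to estimate kernel values is due to Charikar and Siminelakis [CS17]. Our hash is a variant of that of Andoni and Indyk [AI06], with balls replaced by correlated sampling in the style of [KT02]. The variance bound for collisions under a fixed hash goes back to Goldreich and Ron [GR00]. The new step is the moment inequality of Theorem 2.2, together with its use to control the randomness of the hash. It rests on Nelson's hypercontractive inequality [Nel73]. Hypercontractivity has previously been used to prove lower bounds for hashing [MNP07].

Section 2.1 treats the simplex, and Section 2.2 treats general configurations. Section 2.3 gives the algorithm. Section 2.4 determines the cost of the attention sum for every $\gamma$. The longer proofs are in the appendices.

We count arithmetic, comparisons, rounding, evaluations of elementary functions and of $\operatorname{erfc}$, and draws of uniform, Gaussian or Poisson variables as unit operations. Reading a point costs $O(d)$. The letter $C$ denotes an absolute constant that may change from line to line.

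## 2. A phase transition for kernel summation

For a probability measure $\mu$ on $\mathbb R^d$, write

$$s=s(\mu)=\iint e^{-\|x-y\|^2}\,d\mu(x)\,d\mu(y).$$

If $\mu$ is the empirical measure of $n$ points, then $s=S/n^2\ge1/n$.

Let $\varphi$ be the standard Gaussian density in the ambient dimension. To each point $x$ we associate the region

$$A_x=\{(z,t):0<t\le\varphi(z-\sqrt8\,x)\}\subset\mathbb R^d\times(0,1).$$

It has volume one. The volume of $A_x\cap A_y$ is the integral of the minimum of two Gaussian densities, so

$$|A_x\cap A_y|=\operatorname{erfc}\|x-y\|,\qquad e^{-a^2-2a}\le\operatorname{erfc}(a)\le e^{-a^2}\quad(a\ge0). \tag{2.1}$$

For the inequalities, write $\operatorname{erfc}(a)=e^{-a^2}\,\mathbb Ee^{-2a\xi}$, where $\xi\ge0$ has density $\frac2{\sqrt\pi}e^{-\xi^2}$, and use Jensen's inequality with $\mathbb E\xi\le1$.

Each $\omega=(z,t)$ defines a *bucket* $\{x:\omega\in A_x\}$. For a finite measure $\mu$, set

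$$m(\omega)=\mu\{x:\omega\in A_x\},\qquad M_p(\mu)=\int m(\omega)^p\,d\omega .$$

If the buckets are drawn from a Poisson process $\Pi$ of unit intensity, the collision mass $\sum_{\omega\in\Pi}m(\omega)^2$ has mean $M_2$ and variance $M_4$.

Let $\mathcal E_a(g)=\exp(\langle a,g\rangle-\|a\|^2/2)$. The substitution $t=v\varphi(z)$ gives

$$M_p(\mu)=\mathbb E\int_0^\infty\mu\{x:v\le\mathcal E_{\sqrt8x}(g)\}^p\,dv,\qquad g\sim N(0,I_d). \tag{2.2}$$

By its definition, $M_p$ is invariant under isometries. By (2.2), it is also unchanged when zero coordinates are appended to the points.

### 2.1. The simplex case

We first consider the configuration studied in [CLPR25].

**Assumption 1.** The measure $\mu$ is uniform on the points $x_i=\sqrt{\beta/2}\,y_i$, $1\le i\le n$, where the $y_i$ are unit vectors with $\langle y_i,y_j\rangle=\rho\in[0,1)$ for $i\ne j$. Moreover, $\beta=\gamma\log n$.

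**Theorem 2.1.** *Under Assumption 1, fix $\rho$, $p\ge2$ and $0<\gamma\le\frac1{1-\rho}$. Then, as $n\to\infty$,*

$$M_p=s^{2-2/p}\,n^{o(1)},\qquad\text{that is,}\qquad \frac{M_p}{s^{p/2}}=s^{-\frac{(p-2)^2}{2p}}\,n^{o(1)}. \tag{2.3}$$

At the critical value of $\gamma$ we have $s\sim2/n$, and the relative variance is $M_4/M_2^2=n^{1/2+o(1)}$. The useful feature of (2.3) is that the exponent on the right vanishes to second order at $p=2$.

*Proof.* All squared distances equal $\ell=\beta(1-\rho)\le\log n$, so (1.1) gives $e^{-\ell}\le s\le2e^{-\ell}$. The upper bound is a case of Theorem 2.2 below.

For the lower bound, by invariance we may take the $x_i$ orthogonal with $\|x_i\|^2=\ell/2$. Then $\log\mathcal E_{\sqrt8x_i}(g)$ has law $N(-2\ell,4\ell)$. Restrict (2.2) to $v\le v_0=e^{(4/p-2)\ell}$. Jensen's inequality and (2.1) give

$$M_p\ge v_0\Big(\tfrac12\operatorname{erfc}\big(\sqrt{2\ell}/p\big)\Big)^p\ge2^{-p}\exp\big(-(2-2/p)\ell-2\sqrt{2\ell}\big).\qquad\square$$

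### 2.2. The general case

The exponent found on the simplex bounds every configuration, with constant one and in every dimension.

**Theorem 2.2.** *Let $p\ge2$ and $\theta=1-(1-2/p)^2$. Every finite measure $\mu$ on $\mathbb R^d$ satisfies*

$$M_p(\mu)^{2/p}\le\iint e^{-\theta\|x-y\|^2}\,d\mu(x)\,d\mu(y). \tag{2.4}$$

*In particular, every probability measure satisfies $M_p\le s^{2-2/p}$.*

The proof is in Appendix A. By Theorem 2.1, the exponent $2-2/p$ cannot be improved for any $p$.

Informally, the theorem says that buckets of mass polynomially larger than $\sqrt s$ contribute little to $M_2$. This matters because such buckets are too rare to be seen in a few draws of $\Pi$.

### 2.3. Estimating the sum

We now let $K(x,y)=e^{-u(x,y)}$, where $u(x,y)$ is either $\|x-y\|^2$ (the Gaussian kernel) or $\|x-y\|_1$ (the Laplacian kernel). We write $s=\iint K\,d\mu\,d\mu$.

**Theorem 2.3.** *Let $\tau,\varepsilon\in(0,1)$ and $L=\log\frac{100}{\tau\varepsilon}$. Given independent samples from a probability measure $\mu$ with $s\ge\tau$, the algorithm below returns $\hat s$ such that $|\hat s-s|\le\varepsilon s$ with probability at least $3/4$. It runs in time*

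$$d\,\tau^{-1/2}\exp\Big(CL^{7/8}+C\sqrt{L\log(1/\varepsilon)}\Big).$$

*In particular, the kernel sum of any $n$ points can be estimated to relative error $\varepsilon=n^{-o(1)}$ in time $d\,n^{1/2+o(1)}$.*

For arbitrary $\varepsilon$ and any $\eta\in(0,1)$, the bound for $n$ points is $O_\eta(d\,n^{1/2+\eta}\varepsilon^{-C/\eta})$.

Finding the Poisson points in $A_x$ is expensive in high dimension. We therefore project the data and hash it in short blocks. The parameters are

$$\lambda=\log\tfrac{100}\varepsilon,\qquad H=L^{3/4}+\lambda,\qquad k=\lceil L^{3/4}\rceil,\qquad B=\lceil L^{1/2}\rceil,\qquad D=kB,$$

$$N=\lceil\tau^{-1/2}\rceil,\qquad W=e^{13H},\qquad\delta=\sqrt{H/(8L)},\qquad T=\lceil e^{18H/\delta+\delta L}\rceil .$$

**Projection.** Draw, once, a random map $G:\mathbb R^d\to\mathbb R^D$ such that for all $x,y$,

$$u_G(x,y):=\|Gx-Gy\|^2\quad\text{has the law of}\quad u(x,y)\,\chi_D^2/D. \tag{2.5}$$

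For the Gaussian kernel, $G$ is a matrix of independent $N(0,1/D)$ entries. For the Laplacian kernel, $(Gx)_a=D^{-1/2}\sum_{l=1}^d\mathsf B_{a,l}(x^{(l)})$, where $x^{(l)}$ is the $l$-th coordinate of $x$ and the $\mathsf B_{a,l}$ are independent two-sided Brownian motions. Split $Gx$ into blocks $G_1x,\dots,G_Bx\in\mathbb R^k$.

**Hashing.** Let $\Pi_1,\dots,\Pi_B$ be independent Poisson processes of unit intensity on $\mathbb R^k\times(0,1)$. If $A_{G_jx}$ contains exactly one point of $\Pi_j$ for every $j$, the list of these $B$ points is the *label* of $x$. Otherwise $x$ has no label. Two points *collide* if they have the same label.

Thus $x$ and $y$ collide exactly when each $\Pi_j$ has one point in $A_{G_jx}\cap A_{G_jy}$ and no other point in the union. Given $G$, this has probability

$$q(x,y)=\prod_{j=1}^B\alpha_je^{\alpha_j-2},\qquad\alpha_j=\operatorname{erfc}\|G_jx-G_jy\|. \tag{2.6}$$

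**One round.**

1. Draw fresh processes $\Pi_1,\dots,\Pi_B$ and fresh samples $X_1,\dots,X_N$ from $\mu$.
2. Compute the fraction $U$ of the $\binom N2$ pairs that collide.
3. If $U=0$, return $Y=0$. Otherwise choose a colliding pair $(X_I,X_J)$ uniformly, and return
$$Y=U\cdot\min\Big\{\frac{K(X_I,X_J)}{q(X_I,X_J)},\,W\Big\}.$$

The estimate $\hat s$ is the average of $T$ rounds. Appendix B contains the analysis and the implementation.

The result extends to weighted sums and to other kernels.

**Corollary 2.4.** *Let $K(x,y)=\int e^{-tu(x,y)}\,d\sigma(t)$, where $\sigma$ is a probability measure on $[0,\infty)$ whose quantiles are given. Let $a\in\mathbb R^n$ be a probability vector from which indices can be sampled. Then $\sum_{i,j}a_ia_jK(x_i,x_j)$ can be estimated to relative error $\varepsilon=n^{-o(1)}$, with probability at least $3/4$, in time $d\,n^{1/2+o(1)}$.*

By Schoenberg's theorem [Sch38], every continuous radial kernel with unit diagonal that is positive definite in all dimensions has this form. Examples are the exponential, Matérn and rational quadratic kernels.

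**Remark 2.5.** The entrywise product of two Gaussian kernel matrices is the kernel matrix of the concatenated points. Hence the Frobenius norm $\|K\|_F$ and the alignment $\langle K,K'\rangle_F/(\|K\|_F\|K'\|_F)$ can be approximated in the same time.

### 2.4. The cost of the attention sum

The complexity of summation changes regime at the critical scaling of [CLPR25].

**Theorem 2.6.** *Fix $\gamma>0$, $\rho\in[0,1)$ and $\varepsilon\in(0,1/4]$. Let $\beta=\gamma\log n$ and*

$$\kappa=\begin{cases}\gamma(1-\rho)/2&\text{if }\gamma<\frac1{1-\rho},\\[2pt] 1/2&\text{if }\gamma\ge\frac1{1-\rho}.\end{cases}$$

*For unit vectors $y_1,\dots,y_n\in\mathbb R^d$ with $\|\frac1n\sum_iy_i\|^2\ge\rho$, the sum $\sum_iZ_i$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in time $d\,n^{\kappa+o(1)}$.*

*Conversely, for large $n$ and $d\ge n$, every algorithm with this guarantee reads at least $n^\kappa/6$ of the vectors in the worst case.*

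The case $\rho=0$ covers arbitrary unit vectors. Corollary 2.4 and Theorem 2.6 are proved in Appendix C.

## 3. Conclusion

The optimal exponent for Gaussian kernel summation is $1/2$. The critical simplex supplies the hard instance and attains the exponent in the moment inequality behind the algorithm.

The result is asymptotic, and its $n^{o(1)}$ factor is large. When $\varepsilon$ is polynomially small in $n$, the bound of [SSX25] can be better than ours. We do not know whether time $d\,n^{1/2+o(1)}\varepsilon^{-C}$ is achievable with an absolute constant $C$.

## Appendix A. Proof of Theorem 2.2

For $0\le c\le1$, let $P_cf(g)=\mathbb Ef(cg+\sqrt{1-c^2}\,g')$, where $g'$ is standard Gaussian. Nelson's inequality [Nel73] states that, for norms taken with respect to the standard Gaussian measure,

$$\|P_cf\|_p\le\|f\|_2\qquad\text{when }p\ge2\text{ and }c=(p-1)^{-1/2}.$$

We also use the Gaussian identities $P_c\mathcal E_b=\mathcal E_{cb}$ and $\mathbb E[\mathcal E_b\mathcal E_{b'}]=e^{\langle b,b'\rangle}$.

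The function $v\mapsto\mathbf 1\{v\le a\}$ has norm $a^{1/p}$ in $L^p(0,\infty)$. Applying Minkowski's inequality to (2.2) for fixed $g$, we obtain

$$M_p(\mu)\le\mathbb E\Big(\int\mathcal E_{\sqrt8x}(g)^{1/p}\,d\mu(x)\Big)^p. \tag{A.1}$$

The right side is the integral that defines Gallager's function for the Gaussian channel [Gal65].

Put $b_x=\frac{\sqrt{8(p-1)}}p\,x$ and $c=(p-1)^{-1/2}$. Comparing exponents gives

$$\mathcal E_{\sqrt8x}^{1/p}=e^{-4(p-1)\|x\|^2/p^2}\,\mathcal E_{\sqrt8x/p}=P_c\big[e^{-\|b_x\|^2/2}\mathcal E_{b_x}\big].$$

So the right side of (A.1) equals $\|P_cf\|_p^p$, where $f=\int e^{-\|b_x\|^2/2}\mathcal E_{b_x}\,d\mu(x)$. Nelson's inequality yields

$$M_p(\mu)^{2/p}\le\|f\|_2^2=\iint e^{-\|b_x-b_y\|^2/2}\,d\mu(x)\,d\mu(y).$$

Since $4(p-1)/p^2=\theta$, this is (2.4).

If $\mu$ is a probability measure, Jensen's inequality bounds the right side by $s^\theta$. The last claim follows from $\theta p/2=2-2/p$. $\square$

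## Appendix B. Proof of Theorem 2.3

The parameters satisfy

$$\lambda\le L\le D,\qquad L^2/D\le L^{3/4},\qquad H\le2L,\qquad B\le2\sqrt L,\qquad N\ge2,\qquad\delta\le1/2 .$$

Set $r=1/(1-\delta)\in(1,2]$. For $p=2r$, the exponent in Theorem 2.2 is $\theta=1-\delta^2$.

### B.1. The projection

Define

$$s_G=\iint e^{-u_G}\,d\mu\,d\mu,\qquad b_G=\iint(K-Wq)_+\,d\mu\,d\mu .$$

Averaging over the chosen pair, and then over the hash and the sample, gives

$$\mathbb E[Y\mid G]=\iint\min\{K,Wq\}\,d\mu\,d\mu=s-b_G. \tag{B.1}$$

**Lemma B.1.** *With probability at least $0.94$, both $b_G\le\varepsilon s/2$ and $s_G\le e^Hs$.*

*Proof.* By (2.1), (2.6) and the Cauchy–Schwarz inequality,

$$q\ge\exp\big(-u_G-2\sqrt{Bu_G}-2B\big).$$

Fix a pair with $u\le L$. By [LM00, Lemma 1], $\mathbb P(\chi_D^2\ge D+2\sqrt{D\lambda}+2\lambda)\le e^{-\lambda}$. Hence, with probability at least $1-e^{-\lambda}$,

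$$u_G\le u+4L\sqrt{\lambda/D}\le u+2L^2/D+2\lambda\le u+2H\le5L .$$

On this event $2\sqrt{Bu_G}\le7H$. Since also $2B\le4H$, we get $K\le e^{13H}q=Wq$.

Pairs with $u>L$ contribute at most $e^{-L}$ to $b_G$. Therefore

$$\mathbb Eb_G\le e^{-\lambda}s+e^{-L}\le\varepsilon s/50,$$

and Markov's inequality gives $\mathbb P(b_G>\varepsilon s/2)\le0.04$.

Next let $\bar u=\min\{u,L\}$. By (2.5) and $\log(1+a)\ge a-a^2/2$,

$$\mathbb Ee^{-u_G}=(1+2u/D)^{-D/2}\le e^{-\bar u+\bar u^2/D}\le e^{L^{3/4}}\big(e^{-u}+e^{-L}\big).$$

Thus $\mathbb Es_G\le2e^{L^{3/4}}s$, and $\mathbb P(s_G>e^Hs)\le2e^{-\lambda}\le0.02$. $\square$

### B.2. Moments of the collision count

In this subsection $G$ is fixed. Let $Q$ be the probability, conditional on $\Pi_1,\dots,\Pi_B$, that two independent samples from $\mu$ collide. We first treat a single block.

**Lemma B.2.** *Let $\nu$ be a finite measure on $\mathbb R^k$ with bucket masses $m(\omega)$, and let $\Pi$ be a Poisson process of unit intensity. Then*

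$$\Big\|\sum_{\omega\in\Pi}m(\omega)^2\Big\|_r\le2\iint e^{-\theta\|x-y\|^2}\,d\nu(x)\,d\nu(y).$$

*Proof.* Call the sum $\Sigma$. The Mecke formula [LP17, Theorem 4.1] states that $\mathbb E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\mathbb EF(\omega,\Pi\cup\{\omega\})\,d\omega$ for $F\ge0$. The function $a\mapsto a^{r-1}$ is subadditive and concave, so

$$\mathbb E\Sigma^r=\int m(\omega)^2\,\mathbb E\big(\Sigma+m(\omega)^2\big)^{r-1}d\omega\le M_2(\nu)^r+M_{2r}(\nu).$$

Each of the two terms is at most the $r$-th power of the double integral in the statement. For the first term this follows from (2.1) and $\theta\le1$. For the second it is Theorem 2.2. $\square$

**Lemma B.3.** *We have $\|Q\|_r\le2^Bs_G^\theta$.*

*Proof.* Define

$$c_j(x,y)=\sum_{\omega\in\Pi_j}\mathbf 1\{\omega\in A_{G_jx}\}\,\mathbf 1\{\omega\in A_{G_jy}\},\qquad e_j(x,y)=e^{-\theta\|G_jx-G_jy\|^2},$$

and let

$$Q_j=\iint\prod_{i\le j}c_i\prod_{i>j}e_i\;d\mu\,d\mu .$$

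Then $Q\le Q_B$, and $Q_0\le s_G^\theta$ by Jensen's inequality. It suffices to show that $\|Q_j\|_r\le2\|Q_{j-1}\|_r$.

Condition on $\Pi_1,\dots,\Pi_{j-1}$. Each $c_i$ is a sum of products $f(x)f(y)$ with $f\ge0$. Each $e_i$ is an integral of such products, because

$$e_i(x,y)=(4\theta/\pi)^{k/2}\int e^{-2\theta\|z-G_ix\|^2}\,e^{-2\theta\|z-G_iy\|^2}\,dz .$$

Hence there are a $\sigma$-finite measure $d\xi$ and bounded functions $f_\xi\ge0$, none depending on $\Pi_j$, such that

$$\prod_{i<j}c_i(x,y)\prod_{i>j}e_i(x,y)=\int f_\xi(x)f_\xi(y)\,d\xi .$$

Let $\nu_\xi$ be the image of the measure $f_\xi\,d\mu$ under $G_j$, and let $m_\xi$ denote its bucket masses. Then $Q_j=\int\sum_{\omega\in\Pi_j}m_\xi(\omega)^2\,d\xi$. Minkowski's inequality and Lemma B.2 give

$$\big(\mathbb E_{\Pi_j}Q_j^r\big)^{1/r}\le2\int\Big(\iint e^{-\theta\|x-y\|^2}\,d\nu_\xi\,d\nu_\xi\Big)d\xi=2Q_{j-1}.$$

Taking $L^r$ norms over $\Pi_1,\dots,\Pi_{j-1}$ completes the proof. $\square$

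**Lemma B.4.** *We have $\|U\|_r\le2\|Q\|_r+\tau$.*

*Proof.* Fix the hash, and let $\pi_b$ be the $\mu$-mass of label $b$. Then $Q=\sum_b\pi_b^2$ and $\sum_b\pi_b^3\le Q^{3/2}$. Expand $U^2$ according to whether two pairs share zero, one or two indices. This gives

$$\mathbb E[U^2\mid\text{hash}]\le Q^2+\frac{4(N-2)}{N(N-1)}Q^{3/2}+\frac2{N(N-1)}Q\le\Big(Q+\frac{2\sqrt Q}N\Big)^2 .$$

Moreover, $2\sqrt Q/N\le Q+N^{-2}\le Q+\tau$. Since $r\le2$, it follows that $\mathbb E[U^r\mid\text{hash}]\le(2Q+\tau)^r$. Now take expectations and use the triangle inequality. $\square$

### B.3. Accuracy

Fix $G$ in the event of Lemma B.1. Since $s\ge e^{-L}$, we have $s_G^\theta\le e^{H+\delta^2L}s$. Also $2^B\le e^{2H}$ and $0\le Y\le WU$. Lemmas B.3 and B.4 therefore give

$$\|Y\|_r\le3e^{16H+\delta^2L}\,s .$$

The von Bahr–Esseen inequality [BE65] states that $\mathbb E|\sum_t\xi_t|^r\le2\sum_t\mathbb E|\xi_t|^r$ for independent centered variables and $1\le r\le2$. The rounds are independent given $G$, and $1-1/r=\delta$. Hence

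$$\big\|\hat s-\mathbb E[Y\mid G]\big\|_r\le4T^{-\delta}\|Y\|_r\le12e^{-2H}s\le\varepsilon s/200 .$$

By Markov's inequality, this deviation exceeds $\varepsilon s/2$ with probability at most $0.01$. Together with (B.1) and Lemma B.1, this shows that $|\hat s-s|\le\varepsilon s$ with probability at least $0.93$.

### B.4. Running time

We have $\log T\le C\sqrt{HL}\le CL$. Draw all $TN$ samples in advance. Computing their images under $G$ costs $d\,L^{O(1)}$ per point. In the Laplacian case, this is done by sorting each coordinate and drawing the Brownian increments.

To hash a block $G_jx$, we inspect only the Poisson points $(z,t)$ for which $z$ lies in a unit grid cube meeting $\sqrt8\,G_jx+[-R,R]^k$. The part of $A_{G_jx}$ that is missed has volume at most $2ke^{-R^2/2}$. There are $TNB$ evaluations, and $\log(TNBk)\le CL$. So for $R=C\sqrt L$ with $C$ large enough, all labels are computed correctly with probability at least $0.99$.

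One evaluation visits at most $(2R+2)^k\le\exp(CL^{3/4}\log L)$ cubes. Each cube carries a Poisson number of uniform points, with mean one. These points are generated on the first visit and stored in a search tree.

Sorting the labels gives the number $n_b$ of samples with each label $b$, and hence $U$. To draw a uniform colliding pair, choose $b$ with probability proportional to $\binom{n_b}2$, and then choose two of its members. Colliding pairs are never listed.

The expected total time is therefore at most

$$d\,TN\exp(CL^{3/4}\log L)\le d\,\tau^{-1/2}\exp\Big(CL^{7/8}+C\sqrt{L\log(1/\varepsilon)}\Big).$$

Stopping at one hundred times this bound makes it a worst-case bound, at a cost of $0.01$ in probability. The success probability remains at least $0.91$. For $n$ points, apply the result to the empirical measure with $\tau=1/n$. $\square$

## Appendix C. Proof of Corollary 2.4 and Theorem 2.6

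*Proof of Corollary 2.4.* Let $t(v)$ be the quantile function of $\sigma$, and set

$$f(v)=\sum_{i,j}a_ia_j\,e^{-t(v)u(x_i,x_j)},\qquad0<v<1 .$$

This function is nonincreasing, and $1\ge f\ge\sum_ia_i^2\ge1/n$. The quantity to be estimated is $s=\int_0^1f$.

Let $v_j=(1+\varepsilon)^{-j}$, and let $J=O(\varepsilon^{-1}\log(n/\varepsilon))$ be the first index with $v_J\le\varepsilon/n$. Put $\Sigma=\sum_{j=1}^J(v_{j-1}-v_j)f(v_j)$. By monotonicity and the identity $v_{j-1}-v_j=(1+\varepsilon)(v_j-v_{j+1})$,

$$(1-\varepsilon)s\le s-v_J\le\Sigma\le(1+\varepsilon)s .$$

Estimate each $f(v_j)$ by applying Theorem 2.3 to rescaled points with $\tau=1/n$, taking the median of $O(\log(2J))$ runs. All $J$ estimates are then accurate with probability at least $3/4$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the claim. $\square$

*Proof of Theorem 2.6.* Let $\mu$ be the empirical measure of the points $\sqrt{\beta/2}\,y_i$, so that $\sum_iZ_i=n^2e^\beta s$. The diagonal terms give $s\ge1/n$. Jensen's inequality gives

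$$s\ge\exp\Big(\beta\big\|\tfrac1n\textstyle\sum_iy_i\big\|^2-\beta\Big)\ge n^{-\gamma(1-\rho)} .$$

So Theorem 2.3 applies with $\tau=n^{-2\kappa}$, which proves the upper bound.

For the lower bound, we plant duplicates, as in [BIMW21], in the simplex of Assumption 1. The simplex itself has $s\le2\tau$ by (1.1). Let $j=\lceil2n\sqrt\tau\rceil$, which is at most $n$ for large $n$. Form a second input by replacing the vectors in a uniformly random set of $j$ positions with copies of $y_1$. All inner products remain at least $\rho$, so this input is admissible. It has $s\ge j^2/n^2\ge4\tau$.

Since $\varepsilon\le1/4$, no answer is correct for both inputs. Run the algorithm on both with the same randomness. Its two outputs must differ with probability at least $1/2$. They can differ only if the run on the simplex reads a position in the random set. If the algorithm reads at most $\ell$ vectors, this has probability at most $\ell j/n$. Hence $\ell\ge n/(2j)\ge n^\kappa/6$. $\square$
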